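# A local Grothendieck inequality for block models: SDP matches exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

Grothendieck's inequality compares a semidefinite program (SDP) with the integer program that it relaxes. The comparison is global, and for block models it gives only polynomial error rates. Fei and Chen obtained exponential rates by a different argument. We ask whether the inequality itself can be localized: do the two programs remain comparable within a distance of $m$ nodes from the true clustering?

For a bounded number of clusters on $n$ nodes, we find the order of the best constant at every $m$. It is $n/m$ for arbitrary noise and $\sqrt{\min\{m,n/m\}}$ for independent centered noise. It is $O(1)$ if, in addition, no node is much noisier than the average. The entries need only a finite mean. For symmetric noise of this last kind, the SDP inherits the error rate of exhaustive search at the price of a constant factor in the signal.

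The key step shows that the spectral part of the noise is dominated by the order statistics of its row sums. In particular, $\mathbb E\|W\|_{\rm op}\le C\,\mathbb E\|W\mathbf 1\|_\infty$ for every symmetric matrix with zero diagonal and independent centered entries.

## 1 Introduction

We study block models in which $n$ nodes form $k$ hidden clusters of size $\ell=n/k$. The observed symmetric matrix $A$ has independent entries, with mean $p$ inside clusters and mean $q<p$ across them. Bernoulli entries give the Stochastic Block Model (SBM). Let $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. Fei and Chen [7] analyze the estimator

$$
\widehat Y\in\arg\max_{Y\in\mathcal F}\Big\langle A-\frac{p+q}{2}J,\;Y\Big\rangle,
\qquad
\mathcal F=\{Y\succeq0,\ 0\le Y\le J,\ Y_{ii}=1\ \forall i\}.
\tag{1}
$$

Write $W=A-\mathbb EA$. The matrix $\widehat Y-Y^*$ is nonpositive inside clusters and nonnegative across them, so optimality gives

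$$
\frac{p-q}{2}\,\|\widehat Y-Y^*\|_1\le\langle W,\widehat Y-Y^*\rangle .
\tag{2}
$$

Guédon and Vershynin [11] maximize the right side over the whole feasible set, and use Grothendieck's inequality to pass to sign vectors. Under SBM the resulting bound decays polynomially in $s=(p-q)^2/p$.

Fei and Chen observe that this step ignores how close $\widehat Y$ is to $Y^*$. They split the right side of (2) into an order-statistics term and a spectral term, and estimate each for Bernoulli noise. This gives the relative error $\exp[-\Omega(sn/k)]$ when $s\gtrsim k^2/n$.

Their argument gives up one feature of Grothendieck's inequality, which says that relaxation costs a constant factor *whatever the noise is*. We ask whether this feature survives localization:

> Is the maximum of $|\langle W,Y-Y^*\rangle|$ over feasible points near $Y^*$ comparable to its maximum over integer points equally near $Y^*$?

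Call the two maxima $\mathrm{SDP}_m$ and $\mathrm{IP}_m$, where the radius corresponds to moving $m$ nodes. For bounded $k$, Theorems 1 and 3 determine the best constant $K$ in $\mathbb E\,\mathrm{SDP}_m\le K\,\mathbb E\,\mathrm{IP}_m$.

| Noise | Order of $K$ |
|---|---|
| arbitrary | $n/m$ |
| independent and centered | $\sqrt{\min\{m,n/m\}}$ |
| independent and centered, without hubs | $1$ |

Here a hub is a node whose expected noise norm is far above the average. Theorem 2 shows that hubs are the only obstruction, by giving a two-sided formula for $\mathbb E\,\mathrm{SDP}_m$ under every independent centered noise.

We then derive an error bound for (1) that is stated in terms of single rows of $W$ and needs no tail assumption (Theorem 4). We also compare the actual errors of the SDP and of exhaustive search (Theorem 5).

### 1.1 Technical highlights

Our main finding is that, without hubs, the spectral term of [7] is dominated by order statistics of the row sums (Proposition 2). These order statistics are in turn a lower bound for the integer program (Proposition 1). We never have to evaluate them, which is why the law of the noise does not matter.

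To prove the domination, we condition on the magnitudes of the entries. Each row receives a *level*, which records how many signs must agree before its sum can be forced to be large. Entries that are large for their level are controlled in $\ell_1$, and the others by a Gaussian comparison.

The difficulty is that each entry lies in two rows, whose levels may be very different. We smooth the levels along the matrix so that the two ends of every large entry have comparable levels. This is what removes all logarithmic factors.

All results are non-asymptotic and are stated in expectation. We do not optimize numerical constants.

### 1.2 Related work

Exponential rates for SDP were extended to mixtures and more general block models in [8, 10]. The paper [8] bounds the SDP error by that of an oracle integer program, for sub-Gaussian mixtures. Sharp exponents are known for two clusters [9] and for logarithmically many clusters [12]. The paper [6] organizes such arguments around a local complexity like our $\mathrm{SDP}_m$, and estimates it model by model.

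Bilu and Linial [5] bound the spectral norm by a discrepancy over all scales, with a necessary logarithmic loss. Star-like instances give integrality gaps for quadratic programs with a ratio objective [4], and our hub example is of this type. The inequality of [18] is local in another sense: it concerns local maxima of rank-constrained programs.

Norms of matrices with independent entries are studied in [2, 3, 14, 15, 21, 22], and their regularization in [16, 20]. We borrow the Gaussian comparison of van Handel [22]. Splitting a Rademacher sum into an $\ell_1$ part and a Gaussian part is classical [19]. Our smoothing is a form of the Rubio de Francia iteration. Section 3 contains further comparisons.

### 1.3 Notations

$J$ is the all-one matrix, $\circ$ is the entrywise product, and $\|M\|_1=\sum_{i,j}|M_{ij}|$. We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a vector $x$, the norm $T_m(x)$ is the sum of its $m$ largest coordinates in absolute value.

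The letters $C,c$ and the symbol $\lesssim$ involve positive universal constants. The symbol $\asymp_k$ allows constants that depend on $k$. Throughout, $\varepsilon$ is a symmetric matrix of independent uniform signs, independent of everything else.

## 2 Problem setup

### 2.1 The block model

The clusters are $V_1,\dots,V_k$, each of size $\ell$, with $k,\ell\ge2$.

**Model 1 (Block model with independent noise).** The matrix $A$ is symmetric with zero diagonal. Its entries $\{A_{ij},\,i<j\}$ are independent and integrable. They satisfy $\mathbb EA_{ij}\ge p$ if $Y^*_{ij}=1$ and $\mathbb EA_{ij}\le q$ otherwise, where $q<p$.

Each entry may have its own law, and (2) still holds. We assume that $W=A-\mathbb EA$ is not almost surely zero. The *signal* is $\mu=\ell(p-q)/2$.

### 2.2 The local programs

Let $\mathcal I=\mathcal F\cap\{0,1\}^{n\times n}$. Its elements are the cluster matrices of all partitions of $[n]$. *Exhaustive search* means solving (1) over $\mathcal I$.

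Put $\delta(Y)=\|Y-Y^*\|_1/\ell$, so that the relative error $\|Y-Y^*\|_1/\|Y^*\|_1$ equals $\delta(Y)/n$. Reassigning $j$ nodes produces a partition with

$$
\delta(Y)\le 4j+j(j-1)/\ell .
\tag{3}
$$

This is at most $5j$ when $j\le\ell$. For $m\in[\ell]$ we therefore define

$$
\mathrm{SDP}_m=\max_{Y\in\mathcal F,\ \delta(Y)\le5m}|\langle W,Y-Y^*\rangle|,
\qquad
\mathrm{IP}_m=\max_{Y\in\mathcal I,\ \delta(Y)\le5m}|\langle W,Y-Y^*\rangle| .
$$

Clearly $\mathrm{IP}_m\le\mathrm{SDP}_m$.

### 2.3 Node statistics and hubs

For each node $i$, set

$$
R_{ia}=\sum_{j\in V_a}W_{ij},\qquad
R_i=\sum_jW_{ij},\qquad
\rho_i=\sum_{a=1}^k|R_{ia}|,\qquad
r_i=\Big(\sum_jW_{ij}^2\Big)^{1/2}.
$$

We write $R,\rho,r$ for the vectors $(R_i),(\rho_i),(r_i)$. Let $\nu_i(\tau)$ be the least number of entries of row $i$ whose absolute values sum to more than $\tau$. It is $\infty$ if no such entries exist.

The noise level and the irregularity are

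$$
\sigma=\max_i\mathbb E r_i,\qquad \kappa=\frac{\sigma}{\frac1n\sum_i\mathbb Er_i}.
$$

We have $\kappa=1$ whenever the law of $A_{ij}$ depends only on $Y^*_{ij}$. The same is true when i.i.d. noise is placed on the edges of any regular graph.

A finer measure of hubs is the following. Call $w\in(0,\infty)^n$ *admissible* for $W$ if

$$
\sum_j W_{ij}^2/w_j\le w_i\quad\text{for all } i .
$$

This is the supersolution form of the quadratic vector equation [1]. Increasing coordinates of $w$ preserves admissibility. Define

$$
H_m=\inf\{T_m(w): w\text{ is admissible for }W\}.
$$

It depends only on the magnitudes $|W_{ij}|$, and $H_m\le m\max_i r_i$.

## 3 Main results

Section 3.1 answers the question of the introduction. Section 3.2 gives the error bounds, and Section 3.3 a consequence for random matrices.

### 3.1 The local inequality

**Theorem 1 (Local Grothendieck Inequality).** *Under Model 1, for every $m\in[\ell]$,*

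$$
\mathbb E\,\mathrm{SDP}_m\le Ck\kappa\;\mathbb E\,\mathrm{IP}_m .
$$

The proof is in Section 4. The next theorem, proved in Section 5, describes what happens when $\kappa$ is large.

**Theorem 2 (Hubs Are the Only Obstruction).** *Under Model 1, for every $m\in[\ell]$,*

$$
\frac ck\,\mathbb E\big[T_m(\rho)+H_m\big]\le\mathbb E\,\mathrm{SDP}_m\le C\,\mathbb E\big[T_m(\rho)+H_m\big].
$$

*Moreover, $\mathbb E\,\mathrm{SDP}_m\asymp_k\mathbb E\,\mathrm{IP}_m+\mathbb EH_m$.*

The hypotheses of Theorem 1 cannot be dropped, and we can say what each is worth. The proof is in Appendix B.

**Theorem 3 (Optimal Constants).** *Let $m\in[\ell]$.*

*(a) The least $K$ such that $\mathrm{SDP}_m\le K\,\mathrm{IP}_m$ for all symmetric $W$ with zero diagonal satisfies $K\asymp_k n/m$.*

*(b) The least $K$ such that $\mathbb E\,\mathrm{SDP}_m\le K\,\mathbb E\,\mathrm{IP}_m$ throughout Model 1 satisfies $K\asymp_k\sqrt{\min\{m,n/m\}}$.*

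*(c) For every $k$ there is an instance of Model 1 with $\kappa=1$ and $\mathbb E\,\mathrm{SDP}_1\ge ck\,\mathbb E\,\mathrm{IP}_1$.*

For bounded $k$, independence alone therefore suffices at the scale of exact recovery ($m=1$) and at the scale of weak recovery ($m\asymp n$). Hubs matter only in between. The largest loss is of order $n^{1/4}$, at $m\asymp\sqrt n$.

### 3.2 Error rates

The two theorems below are proved in Section 6. The constants in the first do not depend on $k$.

**Theorem 4 (Error Rate).** *Under Model 1, let $\tau=\mu/1000$ and suppose $\tau\ge\sigma$. Then*

$$
\mathbb E\,\frac{\|\widehat Y-Y^*\|_1}{\|Y^*\|_1}
\le\frac4n\sum_{i}\mathbb E\bigg[\sum_a\Big(\frac{|R_{ia}|}{\tau}-1\Big)_++\Big(\frac{r_i}{\tau}-1\Big)_++2^{-\nu_i(\tau)}\bigg]
\le\frac{36}{n\tau}\sum_i\mathbb E\Big(\rho_i-\frac\tau4\Big)_+ .
$$

An oracle that knows every other label, and classifies node $i$ by its average weight to each cluster, can err only if $\rho_i\gtrsim\mu$. Thus the error of the SDP is governed by the same statistic as the error of this oracle.

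For the second theorem, fix the law of $W$, let the means be exactly $p$ and $q$, and vary $\mu$. Let $e_{\rm sdp}(\mu)$ and $e_{\rm ip}(\mu)$ be the expected relative errors of the SDP and of exhaustive search.

**Theorem 5 (SDP Matches Exhaustive Search).** *Suppose that the entries of $W$ are independent, integrable and symmetrically distributed. With $K=Ck^2\kappa$, for every $\mu>0$,*

$$
\int_\mu^\infty e_{\rm ip}(t)\,dt\le\int_\mu^\infty e_{\rm sdp}(t)\,dt
\qquad\text{and}\qquad
\int_{K\mu}^\infty e_{\rm sdp}(t)\,dt\le K\int_\mu^\infty e_{\rm ip}(t)\,dt .
$$

*In particular, $e_{\rm sdp}(2K\mu)\le\mu^{-1}\int_\mu^\infty e_{\rm ip}(t)\,dt$.*

Any exponential, stretched exponential or integrable polynomial rate for exhaustive search thus passes to the SDP. Some dependence on $\kappa$ is necessary: a single hub can force $K\gtrsim\ell^{1/4}$ (Appendix B).

#### 3.2.1 Consequences

- **SBM with growing $k$.** Here $|W_{ij}|\le1$ and $\mathbb Er_i^2\le pn$. If $s\ge Ck^2/n$, then $\tau^2\ge2pn$ and $\tau\gtrsim s\ell\ge Ck$. Bernstein's inequality bounds the first two terms in Theorem 4 by $Cke^{-cs\ell}$ and $Ce^{-c\tau^2}$, and the third is at most $2^{-\tau}$. We recover, in expectation, the rate $\exp[-\Omega(sn/k)]$ of [7].

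- **Infinite variance.** Let $k$ be fixed and $\mathbb P(|W_{ij}|>x)\le x^{-\alpha}$ for a fixed $\alpha\in(1,2)$. Truncation at $x$ gives $\mathbb P(\rho_i>x)=O(nx^{-\alpha})$. The relative error is then $O(n\mu^{-\alpha})$ once $\mu$ exceeds a constant times $n^{1/\alpha}$. The global inequality gives only the $\alpha$-th root of this bound. The SDP needs no clipping of the weights, although $\|W\|_{\rm op}$ can be of order $n^{2/\alpha}$.

- **Robustness.** The proof of Theorem 4 uses only feasibility and (2). As in [9], it therefore survives an adversary who sees $A$, raises entries inside clusters and lowers entries across them.

- **Explicit clustering.** By [7, Proposition 3], approximate $k$-medians applied to $\widehat Y$ misclassifies a fraction of nodes that is at most $86/3$ times the relative error.

#### 3.2.2 Comparison with existing results

The bounds in [7–10, 12] concern Bernoulli, censored or sub-Gaussian data, and use the tails of those laws. The results of [9, 12] identify the constant in the exponent for their models, which ours do not. Theorems 1, 2 and 4 apply to every independent noise with a mean, and Theorem 2 is two-sided. We know of no earlier comparison of the SDP with its integer program that holds at all scales and uniformly over noise laws.

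### 3.3 Spectral norm and row sums

The case $m=1$ of our main estimate has a simple form.

**Corollary 1.** *Let $W$ be symmetric with zero diagonal and independent centered entries. Then*

$$
\mathbb E\|W\|_{\rm op}\le C\,\mathbb E\max_i\Big|\sum_jW_{ij}\Big| .
$$

*Hence the Laplacian $\operatorname{diag}(W\mathbf 1)-W$ has expected norm comparable to that of its diagonal.*

Bandeira [2] compares the top eigenvalue of a random Laplacian with its largest diagonal entry, with constant $1+o(1)$. He assumes bounded entries and equal row variances that are at least logarithmically large relative to the bound. Corollary 1 needs none of these assumptions.

Row *norms* control $\mathbb E\|W\|_{\rm op}$ for i.i.d. entries [21] and for Gaussian entries [14], but not in general [21]. Row *sums* always do.

## 4 Proof of Theorem 1

Let $\mathcal Z=\{Z\succeq0: Z_{ii}\le1\ \forall i\}$, and define

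$$
\Gamma_m(W)=\max_{Z\in\mathcal Z,\ \operatorname{Tr}Z\le m}|\langle W,Z\rangle|,
\qquad
\Phi_t(W)=\max_{Z\in\mathcal Z}\big\{|\langle W,Z\rangle|-t\operatorname{Tr}Z\big\}.
$$

Then $\Gamma_m\le tm+\Phi_t$ and $\Gamma_1=\|W\|_{\rm op}$. We start from the decomposition of Fei and Chen, whose short proof is recalled in Appendix A.

**Fact 1.** *For each $Y\in\mathcal F$ there are numbers $t_{ia}\in[0,1]$ and a matrix $Z\in\mathcal Z$, with $\sum t_{ia}\le\delta(Y)$ and $\operatorname{Tr}Z\le\delta(Y)$, such that*

$$
|\langle W,Y-Y^*\rangle|\le3\sum_{i,a}t_{ia}|R_{ia}|+2|\langle W,Z\rangle| .
$$

The $m$ largest of the numbers $|R_{ia}|$ sum to at most $T_m(\rho)$. Hence

$$
\mathrm{SDP}_m\le15\,T_m(\rho)+10\,\Gamma_m .
\tag{4}
$$

The first proposition is deterministic and bounds the order statistics by the integer program.

**Proposition 1.** *For $m\in[\ell]$ we have $T_m(\rho)\le10k\,\mathrm{IP}_m$. For $\mu>0$ we have*

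$$
\sum_i(\rho_i-30k\mu)_+\le10k^2\max_{Y\in\mathcal I}\big\{|\langle W,Y-Y^*\rangle|-\mu\,\delta(Y)\big\}.
\tag{5}
$$

The second bounds the spectral term by the order statistics.

**Proposition 2.** *Let $W$ be symmetric with zero diagonal and independent centered entries. For $\tau\ge\sigma$,*

$$
\mathbb E\,\Phi_{240\tau}(W)\le840\sum_i\mathbb E\big[(r_i-\tau)_++\tau2^{-\nu_i(\tau)}\big].
\tag{6}
$$

*For every $m\in[n]$,*

$$
\mathbb E\,\Gamma_m\lesssim m\sigma+\mathbb E\,T_m(R).
\tag{7}
$$

Theorem 1 follows quickly. Lemma 1 below gives $\mathbb Er_i\le4\,\mathbb E|R_i|$, so

$$
m\sigma\le4\kappa\,\frac mn\sum_i\mathbb E|R_i|\le4\kappa\,\mathbb E\,T_m(R).
$$

Since $|R_i|\le\rho_i$, (4) and (7) give $\mathbb E\,\mathrm{SDP}_m\lesssim\kappa\,\mathbb E\,T_m(\rho)$. Proposition 1 completes the proof.

Corollary 1 is (7) with $m=1$, because $\sigma\le4\,\mathbb E\max_i|R_i|$.

### 4.1 Preliminaries and additional notation

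We use three standard results.

**Grothendieck's inequality** [13]. For a real matrix $M$ and unit vectors $e_i$,

$$
\Big|\sum_{i,j} M_{ij}\langle e_i,e_j\rangle\Big|\le2\max_{\xi,\xi'\in\{\pm1\}^n}\xi^\top M\xi'.
$$

**Sudakov–Fernique inequality with drift** [23]. Let $X,X'$ be continuous centered Gaussian processes on a compact set, with $\mathbb E(X_y-X_z)^2\le\mathbb E(X'_y-X'_z)^2$ for all $y,z$. Then for every continuous deterministic $f$,

$$
\mathbb E\sup_y\{X_y+f(y)\}\le\mathbb E\sup_y\{X'_y+f(y)\}.
$$

**Symmetrization** (see [17, Chapter 6]). For every even convex $F\ge0$,

$$
\mathbb EF(W)\le\mathbb EF(2\,\varepsilon\circ W),\qquad \mathbb EF(\varepsilon\circ W)\le\mathbb EF(2W).
\tag{8}
$$

Both bounds follow from Jensen's inequality, since $W-W'$ and $\varepsilon\circ(W-W')$ have the same law for an independent copy $W'$.

We apply Grothendieck's inequality after rescaling, so that it preserves the trace.

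**Fact 2.** *For each $Z\in\mathcal Z$ there are $x,x'\in[-1,1]^n$ with $\|x\|_2^2+\|x'\|_2^2=\operatorname{Tr}Z$ and*

$$
|\langle W,Z\rangle|\le2|x^\top Wx|+2|x'^\top Wx'| .
$$

*Proof.* Write $Z_{ij}=z_iz_j\langle e_i,e_j\rangle$ with $z_i=\sqrt{Z_{ii}}$, and apply the inequality to $(z_iW_{ij}z_j)$. For the optimal signs take $x=z\circ(\xi+\xi')/2$ and $x'=z\circ(\xi-\xi')/2$. Then $(z\circ\xi)^\top W(z\circ\xi')=x^\top Wx-x'^\top Wx'$. ∎

Let $\widetilde R_i=\sum_j\varepsilon_{ij}W_{ij}$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *We have $r_i\le2\,\mathbb E_\varepsilon|\widetilde R_i|$ and $\mathbb Er_i\le4\,\mathbb E|R_i|$. For $\tau>0$, both $(r_i-\tau)_+$ and $\tau2^{-\nu_i(\tau)}$ are at most $\mathbb E_\varepsilon(2|\widetilde R_i|-\tau)_+$. The expectation of this bound is at most $4\,\mathbb E(|R_i|-\tau/4)_+$.*

**Lemma 2.** *Let $m\in[n]$ and $\tau_0=8\,\mathbb E\,T_m(R)/m$. Then $\sum_i\mathbb E(|R_i|-\tau_0)_+\le8\,\mathbb E\,T_m(R)$.*

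The main work is the following lemma on random signs, proved in Section 4.4.

**Lemma 3.** *Let $M$ be a fixed symmetric nonnegative matrix with zero diagonal. Let $\tau>0$, let $w\in[\tau,\infty)^n$ be admissible for $M$, and compute $\nu_i(\tau)$ from $M$. Then*

$$
\mathbb E\,\Phi_{30\tau}(\varepsilon\circ M)\le104\sum_i\big(w_i-\tau+\tau2^{-\nu_i(\tau)}\big).
$$

### 4.2 Proof of Proposition 1

Let $i\in V_b$. Moving $i$ alone to cluster $a$ changes $\langle W,Y\rangle$ by $2(R_{ia}-R_{ib})$. Making $i$ a singleton changes it by $-2R_{ib}$. The numbers $0,R_{i1},\dots,R_{ik}$ span an interval of length at least $\rho_i/k$. So one of these moves produces a change $d_i$ with $|d_i|\ge\rho_i/k$. Fix such a move for each node.

Given $S\subseteq[n]$, choose $S'\subseteq S$ on which the $d_i$ have one sign and

$$
\Big|\sum_{i\in S'}d_i\Big|\ge\frac1{2k}\sum_{i\in S}\rho_i .
$$

Perform each move in $S'$ independently with probability $\theta$, and call the resulting partition $Y^\theta$. Let $f(\theta)$ be the mean of $\langle W,Y^\theta-Y^*\rangle$ over these choices.

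Each entry of $Y^\theta$ depends on at most two choices, so $f$ is a polynomial of degree at most two. It satisfies $f(0)=0$ and $f'(0)=\sum_{S'}d_i$. Hence $\theta f'(0)=4f(\theta/2)-f(\theta)$, and

$$
\frac{\theta}{2k}\sum_{i\in S}\rho_i\le4|f(\theta/2)|+|f(\theta)| .
\tag{9}
$$

If $|S|=m$, then (3) gives $|f|\le\mathrm{IP}_m$ on $[0,1]$. Taking $\theta=1$ proves the first claim.

For the second, let $G$ be the maximum in (5). When $\theta\le1/k$, (3) bounds the mean of $\delta(Y^\theta)$ by $4\theta|S|+\theta^2|S|^2/\ell\le5\theta|S|$. Thus $|f(\theta)|\le G+5\mu\theta|S|$. Now (9) with $\theta=1/k$ yields

$$
\sum_{i\in S}\rho_i\le10k^2G+30k\mu|S| .
$$

Take $S=\{i:\rho_i>30k\mu\}$. ∎

### 4.3 Proof of Proposition 2

We use a truncation argument of Hoffmann-Jørgensen type [17]. Put $t=2\tau$, $\pi_i=\mathbb P(r_i>t)$ and $\beta_i=\mathbb E(r_i-\tau)_+$. Since $\tau\ge\sigma$,

$$
\pi_i\le\tfrac12,\qquad t\pi_i\le\mathbb E\big[r_i\mathbf 1\{r_i>t\}\big]\le2\beta_i .
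$$

**Entries above $t$.** For each $j$, the event that no other entry of row $i$ exceeds $t$ in magnitude is independent of $W_{ij}$ and has probability at least $1/2$. At most one entry can be the only one above $t$. Therefore

$$
\sum_j\mathbb E\big[|W_{ij}|\mathbf 1\{|W_{ij}|>t\}\big]\le2\,\mathbb E\big[r_i\mathbf 1\{r_i>t\}\big]\le4\beta_i .
\tag{10}
$$

**Entries at most $t$.** Let $M_{ij}=|W_{ij}|\mathbf 1\{|W_{ij}|\le t\}$ and $v_i=\sum_jM_{ij}^2$. Scan row $i$, and close a block as soon as its sum of squares exceeds $t^2$. Every closed block has sum at most $2t^2$. Given the past, a further block closes with probability at most $\pi_i$. Hence $\mathbb P(v_i>2jt^2)\le\pi_i^j$ for $j\ge1$, and

$$
\mathbb E(v_i-2t^2)_+\le2t^2\sum_{j\ge1}\pi_i^j\le4t^2\pi_i .
$$

The vector $w_i=\max\{2t,\,v_i/(2t)\}$ is admissible for $M$, and $\mathbb E(w_i-2t)\le2t\pi_i\le4\beta_i$.

Condition on $W$ and apply Lemma 3 with parameter $2t=4\tau$. Truncating entries and raising the threshold can only increase $\nu_i$. Matrices in $\mathcal Z$ have entries in $[-1,1]$, so the discarded entries contribute at most their $\ell_1$ norm. With (10), we obtain

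$$
\mathbb E\,\Phi_{120\tau}(\varepsilon\circ W)\le420\sum_i\big(\beta_i+\tau\,\mathbb E2^{-\nu_i(\tau)}\big).
$$

Since $\Phi_{2u}(2X)=2\Phi_u(X)$, symmetrization gives (6).

By Lemma 1, the right side of (6) is at most $C\sum_i\mathbb E(|R_i|-\tau/4)_+$. Take $\tau=\sigma+4\tau_0$, and use Lemma 2 and $\Gamma_m\le240\tau m+\Phi_{240\tau}$. This proves (7). ∎

### 4.4 Proof of Lemma 3

By scaling, assume $\tau=1$, and write $\nu_i=\nu_i(1)$. Set $B_{ij}=M_{ij}/\sqrt{w_iw_j}$. Then

$$
B_{ij}\le M_{ij},\qquad\sum_jB_{ij}^2\le1 .
\tag{11}
$$

Fix any numbers $\omega_i^0>w_i-1+2^{-\nu_i}$, and put $\Omega=\sum_i\omega^0_i$. It suffices to prove the bound $104\,\Omega$.

#### 4.4.1 Smoothing the levels

Define

$$
\omega=\sum_{h\ge0}\big(\tfrac12B\circ B\big)^h\omega^0,\qquad L_i=\max\{6,\ \log(1/\omega_i)\},
$$

where the powers are matrix powers. The symmetric matrix $B\circ B$ has row sums at most one, so $\sum_i\omega_i\le2\Omega$. The identity $\omega=\omega^0+\frac12(B\circ B)\omega$ gives $\omega_i\ge\omega_i^0$ and $\omega_i\ge\frac12B_{ij}^2\omega_j$. Consequently,

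$$
L_i\le L_j+\log(2/B_{ij}^2)\quad\text{whenever }B_{ij}>0,
\tag{12}
$$

and

$$
\sum_iw_ie^{-L_i}\le\sum_i\big(e^{-L_i}+w_i-1\big)\le2\sum_i\omega_i\le4\Omega .
\tag{13}
$$

#### 4.4.2 Bounding the large entries

Call $B_{ij}$ *large* if $B_{ij}>2/\max\{L_i,L_j\}$. Suppose that it is large and $L_i\ge L_j$. Since $\log(L^2/2)\le L/2$ for $L\ge6$, (12) gives $L_i\le L_j+L_i/2$. Thus a large entry exceeds both $1/L_i$ and $1/L_j$.

We claim that the large entries of each row $i$ sum to at most $6$. There are three cases.

- If $L_i=6$, each large entry is at most $6B_{ij}^2$, and (11) applies.
- If $\nu_i=\infty$, the whole row sums to at most $1$.
- Otherwise $6<L_i\le\nu_i\log2$, so $\nu_i-1\ge L_i$. Any $\nu_i-1$ entries of the row sum to at most $1$, while that many large entries would sum to more than $1$. So there are fewer than $\nu_i-1$ large entries, and their sum is at most $1$.

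Let $N$ be $B$ with its large entries set to zero. For every choice of signs and every $y\in\mathbb R^n$, the claim gives

$$
\big|y^\top\big(\varepsilon\circ(B-N)\big)y\big|\le6\|y\|_2^2 .
\tag{14}
$$

#### 4.4.3 Bounding the remaining entries

The matrix $\Sigma=N\circ N$ satisfies

$$
\sum_j\Sigma_{ij}\le1,\qquad\Sigma_{ij}\le4/L_i^2 .
\tag{15}
$$

On the box $\mathcal K=\{y:y_i^2\le w_i\ \forall i\}$, consider the process

$$
X_y=2\sum_{i<j}g_{ij}N_{ij}y_iy_j,
$$

where the $g_{ij}$ are independent standard Gaussians. The following comparison is due to van Handel [22].

Let $|y|_i=(\sum_j\Sigma_{ij}y_j^2)^{1/2}$ and $\phi_i(y)=y_i|y|_i$. Given $y$ and $z$, put $h_i=y_i^2-z_i^2$. The identity

$$
2(y_iy_j-z_iz_j)=(y_i+z_i)(y_j-z_j)+(y_i-z_i)(y_j+z_j)
$$

gives

$$
\mathbb E(X_y-X_z)^2=\sum_i(y_i-z_i)^2\,|y+z|_i^2+h^\top\Sigma h .
$$

We also have

$$
2\big(\phi_i(y)-\phi_i(z)\big)=(y_i-z_i)(|y|_i+|z|_i)+(y_i+z_i)(|y|_i-|z|_i).
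$$

Square this, drop the square of the last term, and use $|y+z|_i\le|y|_i+|z|_i$. Summing over $i$ yields

$$
4\|\phi(y)-\phi(z)\|_2^2\ge\sum_i(y_i-z_i)^2\,|y+z|_i^2+2h^\top\Sigma h .
$$

Since $-\Sigma\preceq(\Sigma^2)^{1/2}$, it follows that

$$
\mathbb E(X_y-X_z)^2\le4\|\phi(y)-\phi(z)\|_2^2+h^\top(\Sigma^2)^{1/2}h .
$$

The right side is the increment variance of

$$
X'_y=2\sum_ig_i\phi_i(y)+\sum_i\zeta_iy_i^2,
$$

where $g\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,(\Sigma^2)^{1/2})$ are independent. From $2g_iy_i|y|_i\le y_i^2+g_i^2|y|_i^2$ we get

$$
X'_y\le\sum_i\Xi_i\,y_i^2,\qquad \Xi_i=1+\sum_j\Sigma_{ij}g_j^2+\zeta_i .
$$

We now bound the tail of $\Xi_i$. By (15),

$$
\operatorname{Var}\zeta_i\le\big((\Sigma^2)_{ii}\big)^{1/2}\le2/L_i .
$$

Take $\theta=L_i/3\ge2$, so that $\theta\Sigma_{ij}\le1/4$. Since $(1-2u)^{-1/2}\le e^{2u}$ on $[0,1/4]$,

$$
\mathbb Ee^{\theta\Xi_i}\le e^{\theta}\,e^{2\theta}\,e^{\theta/3}.
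$$

Using $u_+\le e^{\theta u}/\theta$, we obtain $\mathbb E(\Xi_i-7)_+\le e^{-3\theta}=e^{-L_i}$.

The Sudakov–Fernique inequality and (13) now give

$$
\mathbb E\sup_{y\in\mathcal K}\big\{X_y-7\|y\|_2^2\big\}\le\sum_iw_i\,\mathbb E(\Xi_i-7)_+\le4\Omega .
$$

By Jensen's inequality, this bound persists when $g_{ij}$ is replaced by $\sqrt{2/\pi}\,\varepsilon_{ij}$. The supremum is nonnegative, so inserting absolute values costs a factor of two. Therefore

$$
U:=\sup_{y\in\mathcal K}\big\{|y^\top(\varepsilon\circ N)y|-9\|y\|_2^2\big\}
\quad\text{satisfies}\quad \mathbb EU\le11\Omega .
\tag{16}
$$

#### 4.4.4 Combining the bounds

For $x\in[-1,1]^n$, set $y_i=\sqrt{w_i}\,x_i$. Then $y\in\mathcal K$ and $\|y\|_2^2\le\|x\|_2^2+\Omega$. By (14) and (16),

$$
|x^\top(\varepsilon\circ M)x|=|y^\top(\varepsilon\circ B)y|\le15\|x\|_2^2+15\Omega+U .
$$

Fact 2 gives $\Phi_{30}(\varepsilon\circ M)\le4(15\Omega+U)$, whose mean is at most $104\,\Omega$. ∎

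## 5 Proof of Theorem 2

**Upper bound.** Condition on $W$, and let $w$ be admissible. With $\tau_0$ from Lemma 2, put $\tau=4\tau_0+T_m(w)/m$. Only the $m$ largest coordinates of $w$ can exceed $\tau$, so $\sum_i(w_i-\tau)_+\le T_m(w)$.

Apply Lemma 3 to $M_{ij}=|W_{ij}|$ with the weights $\max\{w_i,\tau\}$. Together with Lemma 1, this gives

$$
\mathbb E_\varepsilon\Gamma_m(\varepsilon\circ W)\lesssim m\tau_0+T_m(w)+\sum_i\mathbb E_\varepsilon\big(2|\widetilde R_i|-4\tau_0\big)_+ .
$$

Take the infimum over $w$ and then the expectation over $W$. By (8) and Lemmas 1 and 2,

$$
\mathbb E\,\Gamma_m\lesssim\mathbb EH_m+\mathbb E\,T_m(R).
$$

The upper bound follows from (4).

**Lower bound.** By Proposition 1, it suffices to show that $H_m\lesssim k\,\mathrm{SDP}_m$ for every $W$. Strict feasibility and SDP duality give

$$
\max_{Z\in\mathcal Z,\ \operatorname{Tr}Z\le m}\langle W,Z\rangle
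=\min\Big\{mt+\sum_id_i:\ t\ge0,\ d\ge0,\ tI+\operatorname{diag}(d)\succeq W\Big\}.
$$

Add the dual solutions for $W$ and $-W$, and a vanishing positive multiple of $I$. This gives $D=\operatorname{diag}(w)\succ0$ with $-D\preceq W\preceq D$. The matrix $D^{-1/2}WD^{-1/2}$ has norm at most one, and so do its rows. Thus $w$ is admissible, and $H_m\le2\Gamma_m$.

Write $Q(u)=u^\top Wu$, and let

$$
Q_m=\max\{|Q(u)|:u\in[0,1]^n,\ \|u\|_2^2\le m\}.
$$

If $x=x_+-x_-$ is split into positive and negative parts, then $Q(x)=2Q(x_+)+2Q(x_-)-Q(x_++x_-)$. Fact 2 therefore gives

$$
\Gamma_m\le20\,Q_m .
\tag{17}
$$

For $u\in[0,1]^n$, put $z_i=\sqrt{1-u_i^2}$ and define

$$
Y(u)=(zz^\top)\circ Y^*+uu^\top,\qquad Y'(u)=(zz^\top)\circ Y^*+\operatorname{diag}(u\circ u).
$$

Both matrices lie in $\mathcal F$, and $\langle W,Y(u)-Y'(u)\rangle=Q(u)$. Since $1-z_iz_j\le u_i^2+u_j^2$, both satisfy

$$
\delta\le2\|u\|_2^2+\frac1\ell\sum_{i\ne j}u_iu_j .
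\tag{18}
$$

If $\|u\|_2^2\le m$, the bound (18) for $u/\sqrt k$ is at most $2m$. Hence $Q_m\le2k\,\mathrm{SDP}_m$, and $H_m\le80k\,\mathrm{SDP}_m$.

The last assertion of the theorem follows from $T_m(\rho)/(10k)\le\mathrm{IP}_m\le\mathrm{SDP}_m$. ∎

## 6 Proofs of Theorems 4 and 5

For every $Y\in\mathcal F$ and $\tau>0$, Fact 1 gives

$$
|\langle W,Y-Y^*\rangle|\le483\,\tau\,\delta(Y)+E_\tau,
\qquad
E_\tau:=3\sum_{i,a}(|R_{ia}|-\tau)_++2\Phi_{240\tau}(W).
\tag{19}
$$

Note that $\sum_a(|R_{ia}|-\tau)_+\le(\rho_i-\tau)_+$. For $\tau\ge\sigma$, Proposition 2 and Lemma 1 therefore yield

$$
\frac{\mathbb EE_\tau}{1680}\le\sum_i\mathbb E\Big[\sum_a(|R_{ia}|-\tau)_++(r_i-\tau)_++\tau2^{-\nu_i(\tau)}\Big]
\le9\sum_i\mathbb E(\rho_i-\tau/4)_+ .
\tag{20}
$$

**Proof of Theorem 4.** Inequality (2) says that $\mu\,\delta(\widehat Y)\le\langle W,\widehat Y-Y^*\rangle$. With $\mu=1000\tau$, (19) gives $500\,\tau\,\delta(\widehat Y)\le E_\tau$. Take expectations, divide by $500\tau n$ and use (20). ∎

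**Proof of Theorem 5.** Up to an additive constant, the objective of (1) is now $\langle W,Y-Y^*\rangle-\mu\,\delta(Y)$. Let $G_{\rm sdp}(\mu)$ and $G_{\rm ip}(\mu)$ be its maxima over $\mathcal F$ and $\mathcal I$.

For fixed $W$, each maximum is convex in $\mu$ and vanishes for large $\mu$. If $Y$ is a maximizer, then $-\delta(Y)$ is a subgradient. So the errors are nonincreasing in $\mu$, and

$$
\mathbb EG_{\rm sdp}(\mu)=n\int_\mu^\infty e_{\rm sdp}(t)\,dt,\qquad
\mathbb EG_{\rm ip}(\mu)=n\int_\mu^\infty e_{\rm ip}(t)\,dt .
$$

The first inequality of the theorem follows from $\mathcal I\subseteq\mathcal F$.

For the second, we claim that for every $u>0$,

$$
\mathbb EG_{\rm sdp}(C\kappa u)\le C\kappa\sum_i\mathbb E(\rho_i-u)_+ .
\tag{21}
$$

Let $\bar\rho=\frac1n\sum_i\mathbb E\rho_i$. By Lemma 1, $\sigma\le4\kappa\bar\rho$.

- If $u\ge\bar\rho/2$, apply (19) and (20) with $\tau=8\kappa u\ge\sigma$.
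- If $u<\bar\rho/2$, the sum in (21) is at least $n\bar\rho/2$. Fact 1 and (7) give $\mathbb EG_{\rm sdp}(0)\le3n\bar\rho+2\,\mathbb E\Gamma_n\lesssim\kappa n\bar\rho$.

This proves (21). Now take $u=30k\mu$. Since $W$ and $-W$ have the same law, the maximum in (5) has mean at most $2\,\mathbb EG_{\rm ip}(\mu)$. Hence $\mathbb EG_{\rm sdp}(K\mu)\le K\,\mathbb EG_{\rm ip}(\mu)$.

Finally, $e_{\rm sdp}$ is nonincreasing, so its integral over $[K\mu,2K\mu]$ is at least $K\mu\,e_{\rm sdp}(2K\mu)$. ∎

# Appendices

## A Technical lemmas

### A.1 Proof of Fact 1

We follow [7]. The projection $\Pi=Y^*/\ell$ averages over clusters. With $\Delta=Y-Y^*$,

$$
\Delta=\Pi\Delta+\Delta\Pi-\Pi\Delta\Pi+2Z,\qquad Z=\tfrac12(I-\Pi)Y(I-\Pi)\succeq0 .
$$

Row $i$ of $\Delta\Pi$ takes a constant value $\alpha_{ia}\in[-1,1]$ on $V_a$, and $\sum|\alpha_{ia}|\le\delta(Y)$. The same holds for $\Pi\Delta\Pi$, with values $\alpha'_{ia}$. By symmetry of $W$, the first three terms contribute $\sum(2\alpha_{ia}-\alpha'_{ia})R_{ia}$ to $\langle W,\Delta\rangle$. Take $t_{ia}=(2|\alpha_{ia}|+|\alpha'_{ia}|)/3$.

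The box constraints give $2Z_{ii}=1-2(Y\Pi)_{ii}+(\Pi Y\Pi)_{ii}\le2$. Also $2\operatorname{Tr}Z=\langle\Pi,Y^*-Y\rangle\le\delta(Y)$. ∎

### A.2 Proof of Lemma 1

Khintchine's inequality gives $r_i\le2\,\mathbb E_\varepsilon|\widetilde R_i|$. Jensen's inequality then gives the bound on $(r_i-\tau)_+$.

Suppose that $\nu=\nu_i(\tau)$ is finite, and choose $\nu$ entries whose magnitudes sum to more than $\tau$. Their terms in $\widetilde R_i$ have a common sign with probability $2^{1-\nu}$. Independently, the remaining sum has that sign or is zero with probability at least $1/2$. So $\mathbb P_\varepsilon(|\widetilde R_i|>\tau)\ge2^{-\nu}$, which gives the bound on $\tau2^{-\nu}$.

The statements involving $R_i$ follow from the second inequality in (8). ∎

### A.3 Proof of Lemma 2

The row sums are dependent, so we decouple them. For $S\subseteq[n]$, let

$$
R^S_i=\mathbf 1\{i\in S\}\sum_{j\notin S}W_{ij}.
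$$

For fixed $S$ these variables are independent. Put $T=\mathbb E\,T_m(R)$. Integrating out the entries inside $S$ shows that $\mathbb E\,T_m(R^S)\le T$.

Let $u=2T/m$. By Markov's inequality, with probability at least $1/2$ fewer than $m$ of the $|R^S_j|$ exceed $u$. Moreover,

$$
T_m(R^S)\ge\sum_i(|R^S_i|-u)_+\,\mathbf 1\big\{\#\{j\ne i:|R^S_j|>u\}<m\big\}.
$$

The two factors in each term are independent, so $\sum_i\mathbb E(|R^S_i|-u)_+\le2T$.

For uniformly random $S$ we have $R_i=4\,\mathbb E_SR_i^S$. Jensen's inequality gives $\sum_i\mathbb E(|R_i|-4u)_+\le8T$, and $4u=\tau_0$. ∎

## B Proof of Theorem 3

### B.1 Upper bounds

**Part (a).** If $|S|\le\max\{m,2\}$, then $Y(\mathbf 1_S)$ and $Y'(\mathbf 1_S)$ are integer points, and (18) gives $\delta\le5m$. Hence $|Q(\mathbf 1_S)|\le2\,\mathrm{IP}_m$.

For a larger set with $|S|\le2m$, a random $m$-subset retains each pair with the same probability, which is at least $1/6$. So $|Q(\mathbf 1_S)|\le12\,\mathrm{IP}_m$ whenever $|S|\le2m$. The identity

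$$
2\,\mathbf 1_S^\top W\mathbf 1_{S'}=Q(\mathbf 1_{S\cup S'})+Q(\mathbf 1_{S\cap S'})-Q(\mathbf 1_{S\setminus S'})-Q(\mathbf 1_{S'\setminus S})
$$

then gives $|\mathbf 1_S^\top W\mathbf 1_{S'}|\le24\,\mathrm{IP}_m$ for $|S|,|S'|\le m$.

Let $u\in[0,1]^n$ satisfy $\|u\|_2^2\le m$. The coordinates of $\sqrt{m/n}\,u$ sum to at most $m$, so this vector is a convex combination of indicators of sets of size at most $m$. Thus $Q_m\le24(n/m)\,\mathrm{IP}_m$. Now apply (4), (17) and Proposition 1.

**Part (b).** We show that every $W$ satisfies

$$
H_m\le4\sqrt{\min\{m,n/m\}}\;T_m(r).
\tag{22}
$$

Scale $W$ so that $T_m(r)=m$. Outside the $m$ largest, every $r_i$ is then at most one. For each $\theta>0$, the vector

$$
w_i=\theta+r_i+\sum_j\frac{W_{ij}^2}{\theta+r_j}
$$

is admissible. The last term is at most $r_i^2/\theta$, and its sum over all $i$ is $\sum_j r_j^2/(\theta+r_j)\le m+n/\theta$. Hence

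$$
T_m(w)\le m\theta+m+\min\{m^2/\theta,\ m+n/\theta\}.
$$

Taking $\theta=\sqrt{\min\{m,n/m\}}$ proves (22).

By Lemma 1, Jensen's inequality and (8),

$$
\mathbb E\,T_m(r)\le2\,\mathbb E\,T_m(\widetilde R)\le4\,\mathbb E\,T_m(R).
$$

Theorem 2 and Proposition 1 complete the proof.

### B.2 Lower bounds

In all three examples $W$ vanishes inside clusters. We first record one estimate for each program.

For the SDP, we have $\langle W,Y(u)-Y^*\rangle=Q(u)$. If $u$ is supported on at most $2\ell$ nodes, then (18) gives $\delta(Y(u))\le4\|u\|_2^2$.

For $Y\in\mathcal I$, let $S$ be the set of rows that differ from those of $Y^*$ in at least $\ell/2$ places. Then $|S|\le2\delta(Y)$. Consider two nodes outside $S$.

- If they share a true cluster, then their parts each contain more than half of it, so the parts coincide.
- If not, their true rows differ in $2\ell$ places, so their rows in $Y$ are different.

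Thus each part of $Y$ meets the complement of $S$ in either nothing or a single set $V_a\setminus S$. It follows that

$$
|\langle W,Y-Y^*\rangle|\le2\sum_{i\in S}\max_a|R_{ia}|+3\sum_{i,j\in S}|W_{ij}| .
\tag{23}
$$

**Part (a).** Let $z\in\{0,\pm1\}^n$ have $\lfloor\ell/2\rfloor$ coordinates of each sign in each of $V_1$ and $V_2$, and vanish elsewhere. Put $W_{ij}=z_iz_j$ between $V_1$ and $V_2$, and $W_{ij}=0$ otherwise.

All $R_{ia}$ vanish, so (23) gives $\mathrm{IP}_m\le300m^2$. The vector $u=\sqrt{m/\ell}\,\mathbf 1_{\{z=1\}}$ gives $\mathrm{SDP}_m\ge2m\ell/9$. The ratio is at least $c\ell/m$.

**Part (b).** Join node $1\in V_1$ to $D=\min\{m^2,\ell\}$ nodes of $V_2$ by independent uniform signs, with no other noise. The right side of (23) is at most $2|R_1|+8|S|$. Hence $\mathbb E\,\mathrm{IP}_m\le2\sqrt D+80m\le82m$.

Take $u_1=1/\sqrt2$, $u_j=\sqrt{m/(2D)}$ on the leaves with the majority sign, and $u_j=0$ elsewhere. This gives $\mathrm{SDP}_m\ge\sqrt{mD}/2$. The ratio is at least $c\sqrt{\min\{m,\ell/m\}}$.

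**Part (c).** Let $\ell\ge2^{k^2}$. Divide the nodes into $\ell$ groups, each with one node from every cluster. Place independent uniform signs on all pairs within each group. Then $\kappa=1$, and (23) gives $\mathrm{IP}_1\le320$.

With probability at least $1/2$, some group has only positive entries. Taking $u=1/\sqrt k$ on that group gives $\mathrm{SDP}_1\ge k-1$. ∎

**Remark.** The star with $D=\ell$ also shows that $\kappa$ cannot be removed from Theorem 5. By (23), $\mathbb EG_{\rm ip}(16)\le2\sqrt\ell$. For $\mu\ge1$, taking $u_1=1$ and $u_j=1/(8\mu)$ on the positive leaves gives $\mathbb EG_{\rm sdp}(\mu)\ge\ell/(16\mu)-4\mu$. So $\mathbb EG_{\rm sdp}(16K)\le K\,\mathbb EG_{\rm ip}(16)$ forces $K\gtrsim\ell^{1/4}$.

## References

[1] O. Ajanki, L. Erdős and T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.*, 2019.

[2] A. S. Bandeira. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*, 2018.

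[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[4] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan. On quadratic programming with a ratio objective. *ICALP*, 2012.

[5] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[6] S. Chrétien, M. Cucuringu, G. Lecué and L. Neirac. Learning with semi-definite programming: statistical bounds based on fixed point analysis and excess risk curvature. *J. Mach. Learn. Res.*, 2021.

[7] Y. Fei and Y. Chen. Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. arXiv:1705.08391; *IEEE Trans. Inform. Theory*, 2019. Numbering follows the arXiv version.

[8] Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. *COLT*, 2018.

[9] Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635, 2019.

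[10] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 2019.

[11] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[12] S. Guo, E. X. Fang and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

[13] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.

[14] R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.

[15] R. Latała and W. Świątkowski. Norms of randomized circulant matrices. *Electron. J. Probab.*, 2022.

[16] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

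[18] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[19] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

[20] E. Rebrova and R. Vershynin. Norms of random matrices: local and global problems. *Adv. Math.*, 2018.

[21] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

[22] R. van Handel. On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.*, 2017.

[23] R. A. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.
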